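# Sharp bounds for regions of stability in bilevel programs over integer boxes and Delone sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fanghänel's optimality criteria for bilevel problems with a discrete, strongly convex lower level are conditions on the normal cones of regions of stability. We determine how complicated one such region can be when the lower level objective has condition number at most $\kappa\ge3$. If the feasible points are the integer points of a box in $\mathbb R^n$, $n\ge2$, the worst-case number of facets is
$$\frac{\kappa^{(n-1)/2}}{\min\{n,\ln\kappa\}^{n/2}},$$
and the worst-case number of vertices is $n!$ times as large. Both statements hold up to a factor $C^n$ with an absolute constant $C$. For Delone sets in fixed dimension, with a fixed and sufficiently large bound on the ratio of covering radius to separation, the worst-case number of facets has order $\kappa^{(n-1)/2}$ if $n\ge3$, but $\sqrt\kappa\ln\kappa$ if $n=2$. The facets correspond exactly to the lower level points that cannot be omitted from the necessary optimality criterion.

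**Key words:** Bilevel programming, discrete parametric optimization, regions of stability, radial subdifferential, condition number, lower bounds.

## 1 Introduction

In a bilevel problem a leader selects a parameter $y$, and a follower responds by solving an optimization problem that depends on $y$ [4]. Fanghänel [7] treats a follower who minimizes $F(x)-y^\top x$ over a discrete set, where $F$ is strongly convex; see also [8]. The parameters for which $x$ is optimal form the region of stability $R(x)$. The radial subdifferential, and with it the optimality criteria, are expressed through the normal cones of these regions. In [7] a region is described by one inequality for each feasible point, and its normal cones are generated from all lower level solutions. We ask how far these descriptions can be shortened.

For quadratic $F$ on $\mathbb Z^n$ the answer is classical. The regions are affine images of lattice Voronoi cells. By results of Minkowski and Voronoi they have at most $2(2^n-1)$ facets and $(n+1)!$ vertices, whatever the condition number [13]. For general $F$ they are Bregman Voronoi cells in gradient coordinates [3]. They also occur as discrete subdifferentials in the numerical treatment of the Monge–Ampère equation [11], and the associated stencils on planar grids are studied in [10]. For the different, nonpolyhedral cells defined by general norms, Blömer and Kohn [2] showed that no facet bound in terms of the dimension alone exists.

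The best earlier estimate that we know for our setting comes from proximity. Integer and continuous minimizers have distance $O(\sqrt{\kappa n})$, where $\kappa$ is the condition number (cf. [12]). Counting integer points in a ball then gives at most $C^n\kappa^{n/2}$ facets.

We show that for integer points in boxes the true worst case, up to a factor $C^n$, is
$$B(n,\kappa):=\frac{\kappa^{(n-1)/2}}{m^{n/2}},\qquad m:=\min\{n,\ln\kappa\}.$$
This is of order $\kappa^{(n-1)/2}$ in fixed dimension, and it is $(\kappa/\ln\kappa)^{n/2}$ up to a factor $C^n$ when $n\ge\ln\kappa$. The lower bound is attained by quadratic functions on bounded boxes and by piecewise quadratic functions on $\mathbb Z^n$. Thus either departure from the classical situation already produces the worst case. For planar Delone sets an additional logarithm appears, and an example built on the Cantor set shows that it is necessary.

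Section 2 states the problem, and Section 3 collects elementary facts about the regions. The upper bounds are proved in Section 4 and the matching examples are constructed in Section 5. Section 6 settles the planar case. Section 7 derives the consequences for the criteria of [7].

Gradients are row vectors, $\mathbf 1$ is the all-ones vector, and $\operatorname{cone}\emptyset=\{0\}$. The letters $c,C$ denote positive absolute constants, which may change between occurrences and have not been optimized.

## 2 The bilevel problem and its regions of stability

Let $n\ge2$ and $f(x,y)=F(x)-y^\top x$. The problem is
$$\min\{g(x,y):y\in\mathbb R^n,\ x\in\Psi_D(y)\},\qquad \Psi_D(y)=\operatorname{Argmin}\{f(x,y):x\in S_D\},\tag{1}$$
under the following assumptions.

1. $F:\mathbb R^n\to\mathbb R$ is differentiable and has *condition number at most* $\kappa$, where $\kappa\ge3$. This means that for some $\theta>0$ and all $x,x'$,
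$$\theta\|x-x'\|^2\le F(x)-F(x')-\nabla F(x')(x-x')\le\kappa\theta\|x-x'\|^2.\tag{2}$$
2. Each function $g(x,\cdot)$ is continuously differentiable.
3. $S_D\subseteq\mathbb R^n$ is nonempty, and its points have mutual distances at least $\omega>0$.

The upper inequality in (2) is not assumed in [7]. Theorem 10 will show that without it the number of facets is unbounded even for $S_D=\mathbb Z^2$.

**Definition 1.** *$S_D$ is an integer box if $S_D=Q\cap\mathbb Z^n$, where $Q$ is a product of nondegenerate closed intervals with integer or infinite endpoints. It is a Delone set with parameters $\omega,\rho$ if every point of $\mathbb R^n$ has distance at most $\rho$ from $S_D$. In that case we put $Q=\mathbb R^n$.*

**Definition 2.** *The region of stability of $x^0\in S_D$ is $R(x^0)=\{y:x^0\in\Psi_D(y)\}$. A point $v\ne x^0$ is a neighbor of $x^0$ if $\{x^0,v\}\subseteq\Psi_D(y)$ for some $y$. It is relevant for $x^0$ if $\{x^0,v\}=\Psi_D(y)$ for some $y$.*

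We use the optimistic solution function $\phi_o(y)=\min\{g(x,y):x\in\Psi_D(y)\}$ and the sets
$$I(y)=\{x\in\Psi_D(y):g(x,y)=\phi_o(y)\},\qquad N_x(y)=\operatorname{cone}\{x'-x:x'\in\Psi_D(y)\}.$$

By [7, Lemmas 1 and 2], each region is closed and convex with nonempty interior, the nonempty sets $\Psi_D(y)$ are finite, and $\Psi_D(y')\subseteq\Psi_D(y)$ for all $y'$ near $y$. By [7, Lemmas 13 and 14], the radial subdifferential is
$$\partial_{rad}\phi_o(y)=\bigcap_{x\in I(y)}\bigl(N_x(y)+\nabla_yg(x,y)^\top\bigr).\tag{3}$$
For a local minimum of $\phi_o$ at $y$, the condition $0\in\partial_{rad}\phi_o(y)$ is necessary and $0\in\operatorname{int}\partial_{rad}\phi_o(y)$ is sufficient [7, Theorems 15 and 16].

Some restriction on $S_D$, such as those in Definition 1, is needed for any bound.

**Example 1.** Let $S_D=\{(0,0)\}\cup\{(i,1):i=0,\dots,N\}$, the set of integer points of a triangle, and let $F(x)=\|x\|^2$. For $y=(2j,1-j^2)^\top$ we have $f((i,1),y)=(i-j)^2$. Hence all $N+1$ points $(j,1)$ are relevant for the origin.

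## 3 Elementary properties of $R(x)$

Translations and dilations of $x$, positive multiples of $F$ and affine terms added to $F$ change the regions only by an affine bijection, and they preserve $\kappa$. In this section and in all proofs of upper bounds we therefore assume
$$x^0=0,\quad F(0)=0,\quad\nabla F(0)=0,\quad\theta=1,$$
and $\rho=1$ for a Delone set. Then
$$R(0)=\{y:y^\top x\le F(x)\ \ \forall x\in S_D\}.$$

**Lemma 1.** *Suppose that $x^0$ has finitely many neighbors. Then $R(x^0)$ is a polyhedron. Its facets correspond bijectively to the relevant points $v$, and $\Psi_D(y)=\{x^0,v\}$ in the relative interior of the facet of $v$. The normal cone at $y\in R(x^0)$ is $N_{x^0}(y)$, and it is generated by the vectors $v-x^0$ with relevant $v\in\Psi_D(y)$.*

*Proof.* Let $P\supseteq R(0)$ be the polyhedron defined by the inequalities of the neighbors. Suppose that a segment leads from $R(0)$ to a point of $P\setminus R(0)$, and let $y$ be its last point in $R(0)$. For $y'$ slightly beyond $y$, the set $\Psi_D(y')\subseteq\Psi_D(y)$ contains only neighbors and possibly $0$. As $y'\in P$, it follows that $y'\in R(0)$, a contradiction. Thus $P=R(0)$.

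If $y$ lies in the relative interior of a facet, all nonzero points of $\Psi_D(y)$ are outer normals of that facet. A strictly convex function cannot vanish at three collinear points, so there is exactly one such point. Conversely, if $\Psi_D(y)=\{0,v\}$, then the inequality of $v$ is the only one active at $y$, and it defines a facet. Finally, the normal cone of a full-dimensional polyhedron is generated by the active constraints, and also by the active facets. □

Fix $y\in R(0)$. Let $z$ minimize $f(\cdot,y)$ over $Q$, and put
$$\gamma=-f(z,y)\ge0,\qquad K(y)=\operatorname{conv}\Psi_D(y),$$
$$G(x)=F(x)-F(z)-\nabla F(z)(x-z),\qquad \ell(x)=(\nabla F(z)-y^\top)(x-z).$$
Then
$$G(x)+\ell(x)=f(x,y)+\gamma.\tag{4}$$
We have $G\ge0$ everywhere and $\ell\ge0$ on $Q$. For a Delone set, $\ell\equiv0$.

For an integer box, the *random rounding* of $w\in Q$ is the random point $X\in S_D$ with mean $w$ and independent coordinates $X_i\in\{\lfloor w_i\rfloor,\lceil w_i\rceil\}$.

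**Lemma 2.**

1. *$\|x-z\|^2\le G(x)$ and $\|\nabla G(x)\|^2\le4\kappa G(x)$ for all $x$.*
2. *$G(v)\le\gamma$ and $\ell(v)\le\gamma$ for all $v\in K(y)$. In particular, $\|z\|^2\le\gamma$ and $\|\nabla F(z)\|^2\le4\kappa\gamma$.*
3. *For an integer box, $\gamma\le\kappa n/4$.*

*Proof.* 1. The first inequality is part of (2). The second follows from
$$0\le G\bigl(x-\nabla G(x)^\top/(2\kappa)\bigr)\le G(x)-\|\nabla G(x)\|^2/(4\kappa).$$
This argument applies to every nonnegative function that satisfies (2) with $\theta=1$.

2. Use (4) and $f(\cdot,y)\le0$ on $K(y)\subseteq Q$. Then apply part 1 at $0\in K(y)$, where $\nabla G(0)=-\nabla F(z)$.

3. The random rounding $X$ of $z$ satisfies
$$0\le\mathbb Ef(X,y)\le-\gamma+\kappa\,\mathbb E\|X-z\|^2\le-\gamma+\kappa n/4.\qquad\square$$

## 4 Upper bounds

We first show that a smoothed version of $F$ has a large Laplacian near every neighbor of $0$. We then bound the volume of the set where this happens.

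The first step is related to the fact that lattice-free convex sets have small Gaussian measure [1]. The second is a Jacobian argument of Alexandrov–Bakelman–Pucci type. It uses the sum of position and gradient, much as Dudley [5] uses the sum of a boundary point and its normal. We prove everything that is needed.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. The following comparison is standard.

**Lemma 3.** *Let $\eta$ have independent coordinates with mean zero and values in $[-1,1]$. Then $\mathbb EG(x+\eta)\le\mathbb EG(x+2\xi)$ for all $x$.*

*Proof.* Let $\psi$ be a convex function of one variable, and let $a=2\mathbb E|\xi_1|>1$. Then
$$\mathbb E\psi(\eta_i)\le\frac{\psi(1)+\psi(-1)}2\le\frac{\psi(a)+\psi(-a)}2\le\mathbb E\psi(2\xi_i).$$
The last step is Jensen's inequality conditional on the sign of $\xi_i$. Now replace the coordinates one at a time. □

**Lemma 4.** *For $v\in K(y)$ put $b(t)=\mathbb EG(v+2t\xi)$. Then $b(20)\ge5\gamma$ and $b(20)\ge4b(1)$.*

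*Proof.* Let $w=z+(v-z)/20\in Q$. Convexity and $G(z)=0$ give $G(v+40\xi)\ge20G(w+2\xi)$. For the first claim it therefore suffices to show that $\mathbb EG(w+2\xi)\ge\gamma/4$.

For an integer box let $X$ be the random rounding of $w$. Lemma 3, equation (4) and Lemma 2 yield
$$\mathbb EG(w+2\xi)\ge\mathbb EG(X)\ge\gamma-\ell(w)\ge\gamma-\gamma/20.$$

For a Delone set take $x'\in S_D$ with $\|x'-w\|\le1$. Then $G(x')\ge\gamma$ by (4). By convexity, $G\ge\gamma$ on a closed half-space containing $x'$. The point $w+2\xi$ lies in this half-space with probability at least $\mathbb P(\xi_1\ge1/2)>1/4$.

Finally, $b$ is convex and $b(0)\le\gamma$. Hence
$$b(20)\ge20b(1)-19b(0)\ge20b(1)-4b(20),$$
which is the second claim. □

Put $H(x)=\mathbb EF(x+80\xi)$. This function is smooth and inherits (2). Thus the eigenvalues $\mu_1(x),\dots,\mu_n(x)$ of $\nabla^2H(x)/(2\kappa)$ lie in $(0,1]$. Let $\mu(x)$ be their sum, and define
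$$T(x)=x+\frac{\nabla H(x)^\top}{2\sqrt\kappa},\qquad\Omega=\{x:\|T(x)\|^2\le640^2\kappa\,\mu(x)\}.$$
The set $\Omega$ does not depend on $y$.

**Lemma 5.** *Let $y\in R(0)$, $v\in K(y)$ and $0<\delta\le1$. Then $\Omega$ contains $v$ and at least half of the volume of the cube $v+(-\delta,\delta)^n$.*

*Proof.* The function $\bar G(x)=\mathbb EG(x+80\xi)\ge G(x)$ satisfies (2), and $\nabla\bar G=\nabla H-\nabla F(z)$. Lemma 2 and its proof give
$$\|x\|\le\sqrt{\bar G(x)}+\sqrt\gamma,\qquad\|\nabla H(x)\|\le2\sqrt\kappa\Bigl(\sqrt{\bar G(x)}+\sqrt\gamma\Bigr).$$
Gaussian integration by parts and convexity give
$$2\cdot80^2\kappa\,\mu(x)=80^2\Delta H(x)=\mathbb E\bigl[\nabla G(x+80\xi)\,80\xi\bigr]\ge\bar G(x)-G(x).$$
Consequently, every $x$ with
$$\bar G(x)\ge\max\{\gamma,2G(x)\}\tag{5}$$
satisfies
$$\|T(x)\|^2\le16\bar G(x)\le32\bigl(\bar G(x)-G(x)\bigr)\le640^2\kappa\,\mu(x)$$
and belongs to $\Omega$.

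Call a vector $u$ good if $G(v+u)+G(v-u)\le b(20)$. The point $v+40\xi$ is the midpoint of $v+u+80\xi$ and $v-u$. So for good $u$,
$$\bar G(v+u)\ge2b(20)-G(v-u)\ge b(20)+G(v+u).$$
Since $b(20)\ge\gamma$ and $b(20)\ge G(v+u)$, condition (5) holds at $v+u$.

The vector $u=0$ is good because $2G(v)\le2\gamma\le b(20)$. For $u$ uniformly distributed in $(-\delta,\delta)^n$, Lemmas 3 and 4 give
$$\mathbb E[G(v+u)+G(v-u)]\le2b(1)\le b(20)/2.$$
As $b(20)>0$, Markov's inequality shows that $u$ is good with probability at least $1/2$. □

**Lemma 6.** *$\operatorname{vol}\Omega\le C^nB(n,\kappa)$ for $n\ge3$, and $\operatorname{vol}\Omega\le C\sqrt\kappa\ln\kappa$ for $n=2$.*

*Proof.* The map $T$ is strongly monotone and hence injective. Its Jacobian determinant is $\prod_i(1+\sqrt\kappa\,\mu_i)$. By Bernoulli's inequality,
$$1+\sqrt\kappa\,\mu_i\ge(1+\sqrt\kappa)^{\mu_i}\ge\kappa^{\mu_i/2}.$$
The determinant is therefore at least $\Phi(\mu(x))$, where
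$$\Phi(t)=\max\{1+\sqrt\kappa\,t,\ \kappa^{t/2}\}.$$
Since $\Phi$ is increasing, on $\Omega$ the determinant is at least $\Phi\bigl(\|T(x)\|^2/(640^2\kappa)\bigr)$. The substitution $u=T(x)/(640\sqrt\kappa)$ yields
$$\operatorname{vol}\Omega\le640^n\kappa^{n/2}\int_{\mathbb R^n}\frac{du}{\Phi(\|u\|^2)}.\tag{6}$$

Use the first term of $\Phi$ for $t\le1$, and the second term together with $m\le\ln\kappa$ for $t\ge1$. This gives
$$\frac1{\Phi(t)}\le\kappa^{-1/2}\Bigl(1+\frac1t\Bigr)e^{m(1-t)/2}\qquad(t>0).$$
For $n\ge3$ we have $\mathbb E\|\xi\|^{-2}=1/(n-2)$. Since $m\le n$, the integral in (6) is at most
$$\kappa^{-1/2}e^{m/2}\Bigl(\frac{2\pi}m\Bigr)^{n/2}\Bigl(1+\frac m{n-2}\Bigr)\le4\kappa^{-1/2}\Bigl(\frac{2\pi e}m\Bigr)^{n/2}.$$
For $n=2$ the integral equals
$$\pi\int_0^\infty\frac{dt}{\Phi(t)}\le\frac\pi{\sqrt\kappa}\Bigl(\ln(1+\sqrt\kappa)+\frac2{\ln\kappa}\Bigr)\le\frac{3\pi\ln\kappa}{\sqrt\kappa}.\qquad\square$$

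**Theorem 7.** *Let $S_D$ be an integer box or a Delone set, and let $x^0\in S_D$. Then $x^0$ has finitely many neighbors, and their number bounds the number of facets of $R(x^0)$.*

1. *For an integer box and $n\ge3$, there are at most $C^nB(n,\kappa)$ neighbors, and $R(x^0)$ has at most $C^nn!\,B(n,\kappa)$ vertices.*
2. *For a Delone set there are at most $(C\sqrt n\,\rho/\omega)^nB(n,\kappa)$ neighbors if $n\ge3$, and at most $C(\rho/\omega)^2\sqrt\kappa\ln\kappa$ if $n=2$.*

*Proof.* Take $\delta=1/2$ for a box and $\delta=\omega/(2\sqrt n)$ for a Delone set. In the latter case $\omega\le2\rho=2$, because a point at distance $\omega/2$ from an element of $S_D$ is no closer to any other element. So $\delta\le1$ in both cases. The cubes $v+(-\delta,\delta)^n$ with $v\in S_D$ are disjoint. By Lemma 5 there are at most $2(2\delta)^{-n}\operatorname{vol}\Omega$ neighbors. Lemmas 1 and 6 now give the claims about neighbors and facets.

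Let $S_D$ be a box and $y$ a vertex of $R(0)$. The normal cone at $y$ has dimension $n$. Hence $K(y)$ contains a full-dimensional integer simplex and has volume at least $1/n!$.

If $y'$ is another vertex, then $y^\top x=F(x)\ge y'^\top x$ on $\Psi_D(y)$, and $y^\top x\le y'^\top x$ on $\Psi_D(y')$. Thus $K(y)$ and $K(y')$ have disjoint interiors. All these sets lie in $\Omega$ by Lemma 5, so there are at most $n!\operatorname{vol}\Omega$ vertices. □

## 5 Examples attaining the bounds

Let $1\le k\le n-1$ and $q\ge1$ be integers, and put $d=n-k$ and $M=4q^2n/k$. Write $x=(p,t)\in\mathbb R^d\times\mathbb R^k$ and
$$\sigma=\sum_{i=1}^dp_i,\qquad\tau=\frac1k\sum_{j=1}^kt_j.$$
We use the box $S=\{0,\dots,q\}^d\times\{0,1\}^k$ and the functions
$$F_0(p,t)=\|p\|^2+2q(1-\tau)\sigma+M\sum_jt_j(t_j-1),$$
$$F_1=F_0+2q\sum_i\min\{p_i,0\}^2,\qquad F_2=F_0-\epsilon(\sigma^2+\tau^2).$$
Since
$$|2q\tau\sigma|\le2q\sqrt{d/k}\,\|p\|\,\|t\|\le\tfrac12\|p\|^2+\tfrac M2\|t\|^2,$$
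the quadratic part of $F_0$ lies between $\frac12\|x\|^2$ and $\frac32M\|x\|^2$. Moreover, $2q\le M/2$. Hence $F_0$, $F_1$ and, for small $\epsilon>0$, also $F_2$ have condition number at most $4M$.

**Lemma 8.** *The origin has at least $q^d$ relevant points, both for $F_1$ on $\mathbb Z^n$ and for $F_0$ on $S$.*

*Proof.* Let $a\in\{0,\dots,q\}^d\setminus\{0\}$ and $y=(2a,-\|a\|^2\mathbf 1/k)$. We show that $\Psi_D(y)=\{0,(a,\mathbf 1)\}$ for $F_1$ on $\mathbb Z^n$. This proves both claims, because $F_1=F_0$ on $S$.

We have $f(x,y)=\sum_ih_i+M\sum_jt_j(t_j-1)$, where
$$h_i=p_i^2-2a_ip_i+\tau a_i^2+2q(1-\tau)p_i+2q\min\{p_i,0\}^2.$$
For integer $p_i$ and $0\le s\le q$,
$$2sp_i+2q\min\{p_i,0\}^2\ge0.\tag{7}$$

If $0\le\tau\le1$, then (7) with $s=(1-\tau)(q-a_i)$ gives
$$f(x,y)\ge\tau\|p-a\|^2+(1-\tau)\|p\|^2+M\sum_jt_j(t_j-1).$$
At integer points the right-hand side is positive, except at $0$ and $(a,\mathbf 1)$. At these two points $f(x,y)=0$.

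If $\tau=1+\delta$ with $\delta>0$, then
$$h_i\ge(p_i-a_i-q\delta)^2-q^2\delta^2-\delta(2qa_i-a_i^2)\ge-q^2\delta(\delta+1).$$
If $\tau=-\delta$ with $\delta>0$, then (7) with $s=q-a_i$ gives
$$h_i\ge p_i^2+2q\delta p_i-\delta a_i^2\ge-q^2\delta(\delta+1).$$
In both cases $\sum_jt_j(t_j-1)\ge k\tau(\tau-1)=k\delta(\delta+1)$ by convexity. Hence $f(x,y)\ge(Mk-dq^2)\delta(\delta+1)>0$. □

To count vertices we use a special case of Edmonds' greedy construction [6]. Let $\psi$ be strictly concave on $\{0,\dots,s\}$. For a permutation $\pi$ of $1,\dots,s$, define $\beta\in\mathbb R^s$ by $\beta_{\pi(j)}=\psi(j)-\psi(j-1)$. These increments decrease strictly, so the $s!$ *greedy vectors* $\beta$ are distinct, and
$$\psi(\mathbf 1^\top u)-\beta^\top u\ge\psi(0)\qquad\forall u\in\{0,1\}^s.\tag{8}$$
Equality holds at the $s+1$ affinely independent points $e_{\pi(1)}+\dots+e_{\pi(j)}$, $0\le j\le s$.

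**Lemma 9.** *For $F_2$ on $S$ and sufficiently small $\epsilon>0$, the region $R(0)$ has at least $d!\,k!\,q^d$ vertices.*

*Proof.* Choose $a\in\{0,\dots,q-1\}^d$ and a greedy vector $\beta'\in\mathbb R^d$ of the function $j\mapsto-\epsilon(\mathbf 1^\top a+j)^2$. Put $y'=2a+\mathbf 1+\beta'$ and
$$h(p,\tau)=\|p\|^2-\epsilon\sigma^2+2q(1-\tau)\sigma-y'^\top p,\qquad p\in\{0,\dots,q\}^d.$$

For $\epsilon=0$, the function $h(\cdot,0)$ has the unique minimizer $0$, and the minimizers of $h(\cdot,1)$ form the set $a+\{0,1\}^d$. No new minimizers arise for small $\epsilon$. For $u\in\{0,1\}^d$, the value $h(a+u,1)$ equals
$$-\epsilon(\mathbf 1^\top a+\mathbf 1^\top u)^2-\beta'^\top u$$
up to a constant. By (8), $h(\cdot,1)$ has $d+1$ affinely independent minimizers.

Since $h$ is affine in $\tau$, the function
$$\psi(j)=\min_ph(p,j/k)-\epsilon(j/k)^2$$
is strictly concave, and $\psi(0)=0$. Choose a greedy vector $\beta\in\mathbb R^k$ of $\psi$ and let $y=(y',\beta)$. Then
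$$\min_pf((p,t),y)=\psi(\mathbf 1^\top t)-\beta^\top t\ge0\qquad\forall t\in\{0,1\}^k,$$
so $y\in R(0)$.

The differences of the points of $\Psi_D(y)$ with $t=\mathbf 1$ span $\mathbb R^d\times\{0\}$. By the equality cases in (8), the $t$-components of the points of $\Psi_D(y)$ span $\mathbb R^k$. Thus $\Psi_D(y)$ spans $\mathbb R^n$, and $y$ is a vertex. For small $\epsilon$, different choices of $a,\beta',\beta$ give different points $y$. □

**Theorem 10.** *For all $n\ge2$ and $\kappa\ge3$, each of the following occurs for some $F$ with condition number at most $\kappa$.*

1. *$S_D=\mathbb Z^n$, $F$ is piecewise quadratic, and $R(0)$ has at least $c^nB(n,\kappa)$ facets.*
2. *$S_D$ is a bounded integer box, $F$ is quadratic, and $R(0)$ has at least $c^nB(n,\kappa)$ facets.*
3. *$S_D$ is a bounded integer box, $F$ is quadratic, and $R(0)$ has at least $c^nn!\,B(n,\kappa)$ vertices.*

*Proof.* Suppose first that $\kappa\ge32m$. Take
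$$k=\Bigl\lceil\frac n{2m}\Bigr\rceil,\qquad q=\Bigl\lfloor\sqrt{\frac\kappa{32m}}\Bigr\rfloor.$$
Then $1\le k\le n-1$ and $4M\le32mq^2\le\kappa$. If $m=n$, then $k=1$. Otherwise $m=\ln\kappa$. In both cases $\kappa^{(k-1)/2}\le e^{n/4}$. It follows that
$$q^d\ge\Bigl(\frac\kappa{128m}\Bigr)^{(n-k)/2}\ge e^{-n/4}\,128^{-n/2}B(n,\kappa).$$
Since $d!\,k!\ge2^{-n}n!$, the claims follow from Lemmas 1, 8 and 9.

If $\kappa<32m$, then $\kappa<32\ln\kappa$. Hence $\kappa<200$ and $B(n,\kappa)\le200^{n/2}$. The function $\|x\|^2$ on $\mathbb Z^n$ and on $\{0,1\}^n$ then proves parts 1 and 2. For part 3 take $\|x\|^2-\epsilon(\mathbf 1^\top x)^2$ on $\{0,1\}^n$ with small $\epsilon>0$. By (8), the $n!$ greedy vectors of $j\mapsto j-\epsilon j^2$ are vertices of $R(0)$. □

Thus part 1 of Theorem 7 is sharp. Since $\mathbb Z^n$ is a Delone set, the dependence on $\kappa$ in part 2 is also sharp for each fixed $n\ge3$.

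## 6 The planar case

For $n=2$ the bounds obtained so far differ by a factor $\ln\kappa$. We show that this factor can be removed for integer boxes, but not for Delone sets. The first proof uses the standard relation between consecutive rays of a unimodular planar fan [9, Section 2.5].

**Theorem 11.** *Let $S_D\subseteq\mathbb Z^2$ be an integer box and $x^0\in S_D$. Then $x^0$ has at most $C\sqrt\kappa$ neighbors, and $R(x^0)$ has at most $C\sqrt\kappa$ edges and vertices. Hence part 1 of Theorem 7 also holds for $n=2$.*

*Proof.* We first bound the total length of the bounded edges. Let $y$ be a vertex of $R(0)$. Lemma 2 gives $\|\nabla F(v)\|\le4\sqrt{\kappa\gamma}\le3\kappa$ for $v\in\Psi_D(y)$. Since $K(y)$ is two-dimensional, for each $e\in\{\pm e_1,\pm e_2\}$ there is $v\in\Psi_D(y)$ with $v+e\in S_D$. Then
$$0\le f(v+e,y)\le\nabla F(v)e-y^\top e+\kappa.$$
So all vertices lie in $[-4\kappa,4\kappa]^2$, and the bounded edges have total length at most $32\kappa$.

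Let $N$ be the number of edges. To bound it we may assume $N\ge4$. Number the edges counterclockwise, with relevant points $v^1,\dots,v^N$, so that edges $i$ and $i+1$ meet in a vertex $y^i$ for $1\le i<N$. The angles $\alpha_i\in(0,\pi)$ from $v^i$ to $v^{i+1}$ have sum at most $2\pi$.

By strict convexity, $f(\cdot,y^i)$ is negative on the triangle $\operatorname{conv}\{0,v^i,v^{i+1}\}\subseteq Q$, except at its corners. The triangle therefore contains no other integer point, and $\det(v^i,v^{i+1})=1$. Hence there are integers $k_i$ with
$$v^{i-1}+v^{i+1}=k_iv^i\qquad(1<i<N).$$

Let $E=\{i:k_i\ge2\}$. Among the indices $2\le i\le N-2$, at most six satisfy $\alpha_{i-1}+\alpha_i+\alpha_{i+1}\ge\pi$. For each of the others,
$$k_i=\det(v^{i-1},v^{i+1})>0,\qquad k_ik_{i+1}-1=\det(v^{i-1},v^{i+2})>0,$$
so $i$ or $i+1$ belongs to $E$. It follows that $N\le2|E|+9$.

Let $i\in E$ and $u^i=v^{i+1}-v^i$. Apply the lower inequality in (2) with $x'=v^i$ at the points $v^{i-1},v^{i+1},0$, and add the results with weights $1,1,k_i-2$. The linear terms cancel, and we obtain
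$$(y^i-y^{i-1})^\top v^{i+1}=F(v^{i+1})+F(v^{i-1})-k_iF(v^i)\ge\|u^i\|^2.$$
The vector $y^i-y^{i-1}$ is orthogonal to $v^i$, and $\det(v^i,v^{i+1})=1$. Therefore edge $i$ has length at least $\|v^i\|\|u^i\|^2$.

At most $32\sqrt\kappa$ bounded edges are longer than $\sqrt\kappa$. The remaining indices in $E$ give distinct pairs $(v,u)$ of integer vectors with $\det(v,u)=1$ and $\|v\|\|u\|^2\le\sqrt\kappa$. For fixed $u$, the admissible $v$ lie on a line, with spacing $\|u\|$. The number of pairs is therefore at most
$$\sum_{u\in\mathbb Z^2,\ 0<\|u\|^2\le\sqrt\kappa}\Bigl(1+\frac{2\sqrt\kappa}{\|u\|^3}\Bigr)\le C\sqrt\kappa.$$
This proves $N\le C\sqrt\kappa$.

There are at most $N$ vertices. By Lemma 1, neighbors that are not relevant occur only at vertices. Finally, $|\Psi_D(y)|\le4$, since two minimizers that are congruent modulo $2$ would have a better feasible midpoint. This bounds the number of neighbors. □

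**Theorem 12.** *For every $\kappa\ge3$ there are a Delone set $S_D\subseteq\mathbb R^2$ with $0\in S_D$, $\omega=1$ and $\rho=37$, and a function $F$ with condition number at most $\kappa$, such that $R(0)$ has at least $c\sqrt\kappa\ln\kappa$ edges.*

*Proof.* For bounded $\kappa$ the function $\|x\|^2$ on $\mathbb Z^2$ suffices, so let $\kappa$ be large. Let $h$ be the largest integer with $4\cdot36^h\le\kappa$, and put $q=6^h$ and $J=2^h$. Let $s_1<\dots<s_J$ be the left endpoints of the intervals in stage $h$ of the construction of the middle-thirds Cantor set $\mathcal C\subseteq[0,1]$. They belong to $\mathcal C$ and have mutual distances at least $2\cdot3^{-h}$.

i) *The function.* Define
$$a^{J+1}=0,\qquad a^j=a^{j+1}+\frac{q^2}{j(j+1)}\binom{s_j}{1},\qquad y^j=\frac{a^j+a^{j+1}}2\qquad(1\le j\le J).$$
Then $0\le a^j_1\le a^j_2=q^2\bigl(\frac1j-\frac1{J+1}\bigr)$. Let $P=\operatorname{conv}\{a^1,\dots,a^{J+1}\}$. Since the $s_j$ increase, $(1,-s_j)^\top$ is an outer normal of $P$ at $y^j$. Put
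$$F(x)=\|x\|^2+\max_{a\in P}\Bigl\{a^\top x-\frac{\|a\|^2}{4q^2}\Bigr\}.$$
The maximum is a convex function of $x$. It is attained at the projection of $2q^2x$ onto $P$, which is also its gradient. Projections are nonexpansive, so $F$ has condition number at most $1+q^2$. Moreover, $F(0)=0$.

ii) *The sets $U_j=\{x:f(x,y^j)<0\}$.* Taking $a=a^j$ and $a=a^{j+1}$ in the maximum gives
$$f(x,y^j)\ge\frac{q^2|x_2+s_jx_1|}{2j(j+1)}-\frac{q^2}{2j^2}.$$
Hence
$$U_j\subseteq\{x:|x_2+s_jx_1|<2\}.\tag{9}$$

On the other hand, $U_j$ meets the line $x_1=i$ whenever $j\le J/2$ and $1\le i<q/(24j)$. Indeed, this line contains a point
$$x=\frac{y^j}{2q^2}+\lambda\binom1{-s_j}$$
with $0\le\lambda\le i$, and $\|x\|\le3i$. The projection of $2q^2x$ onto $P$ is $y^j$, and $\|y^j\|\ge q^2/(4j)$. Thus
$$f(x,y^j)=\|x\|^2-\frac{\|y^j\|^2}{4q^2}\le(3i)^2-\Bigl(\frac q{8j}\Bigr)^2<0.$$

iii) *The feasible set.* Let $U=\bigcup_jU_j$. For all integers $i,j$ with
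$$1\le j\le J/144,\qquad3^{h+1}\le i<\frac q{24j},$$
let $v^{ij}$ be an endpoint of the bounded open interval $U_j\cap\{x:x_1=i\}$. Then $f(v^{ij},y^j)=0$.

On these lines the centers of the strips in (9) are at least $6$ apart. Therefore no $v^{ij}$ lies in $U$, and the points $v^{ij}$ together with $0$ have mutual distances at least $1$. Since $3^{h+1}\le q/(48j)$, the number of points $v^{ij}$ is at least
$$\sum_{j\le J/144}\frac q{48j}\ge\frac q{48}\ln\frac J{144}\ge c\sqrt\kappa\ln\kappa.$$

Extend these points and $0$ to a maximal set $S_D\subseteq\mathbb R^2\setminus U$ with mutual distances at least $1$. Then $f(\cdot,y^j)\ge0$ on $S_D$ for every $j$. Hence every $v^{ij}$ is a neighbor of $0$.

iv) *The covering radius.* Every interval of length $L>0$ contains an open interval of length greater than $L/18$ that misses $\mathcal C$. To see this, choose $\nu\in\mathbb Z$ with $2\cdot3^\nu\le L<6\cdot3^\nu$. The interval contains $[l3^\nu,(l+1)3^\nu]$ for some integer $l$, and the open middle third of the latter misses $\mathcal C$.

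By scaling, for each $x_1$ every interval of length $72$ contains a number $x_2$ at distance at least $2$ from $-x_1\mathcal C$. By (9), $(x_1,x_2)\notin U$. So every point of the plane is within distance $36$ of $\mathbb R^2\setminus U$. By maximality, it is within distance $37$ of $S_D$.

v) *From neighbors to edges.* Let $\chi$ be smooth with support in the open unit disc and $\chi(0)=1$. For small $\epsilon>0$, the function $F-\epsilon\chi$ has condition number at most $4q^2\le\kappa$. We claim that every $v=v^{ij}$ is relevant for this function.

Let $Z=\Psi_D(y^j)$ be the solution set for $F$, so that $0,v\in Z$. By strict convexity, $v$ is a vertex of $\operatorname{conv}Z$. Hence there is $r$ with $r^\top v=1>r^\top x$ for all $x\in Z\setminus\{v\}$.

At the parameter $y^j+\epsilon r$, the perturbed objective equals $-\epsilon$ at $0$ and at $v$, and it is larger at the other points of $Z$. On $S_D\setminus Z$, discreteness and quadratic growth give $f(x,y^j)\ge\delta(1+\|x\|)$ for some $\delta>0$. The perturbed objective is therefore positive there for small $\epsilon$. One $\epsilon$ serves for the finitely many $v^{ij}$, and Lemma 1 completes the proof. □

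## 7 Consequences for the optimality criteria

We first ask which lower level points the necessary criterion has to take into account.

**Definition 3.** *A set $W\subseteq S_D$ is a test set for $x^0$ if, for every admissible $g$ and every local minimum $y^0$ of $\phi_o$ with $x^0\in I(y^0)$,*
$$0\in\nabla_yg(x^0,y^0)^\top+\operatorname{cone}\{x-x^0:x\in W\cap\Psi_D(y^0)\}.\tag{10}$$

By (3), the necessary criterion of [7] says that $S_D$ itself is a test set.

We use the following observation. If $I(y^0)=\{x^0\}$, then for $y$ near $y^0$ every $x\in\Psi_D(y)\setminus\{x^0\}$ satisfies $g(x,y)>\phi_o(y^0)$. If, in addition, $y^0$ is a (strict) local minimum of $g(x^0,\cdot)$ on $R(x^0)$, it is therefore a (strict) local minimum of $\phi_o$.

**Theorem 13.** *Let $S_D$ be an integer box or a Delone set. Then $W$ is a test set for $x^0$ if and only if it contains all points relevant for $x^0$. In particular:*

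1. *For integer boxes there is always a test set with at most $C^nB(n,\kappa)$ points. For every $n$ and $\kappa$ there are instances, also with $S_D=\mathbb Z^n$, in which $c^nB(n,\kappa)$ points are necessary.*
2. *For planar Delone sets with $\rho/\omega\le37$, the worst-case size of a smallest test set has order $\sqrt\kappa\ln\kappa$.*

*Proof.* If $W$ contains all relevant points, the cone in (10) equals $N_{x^0}(y^0)$ by Lemma 1. So $W$ is a test set.

Conversely, let $v\notin W$ be relevant, with $\Psi_D(y^0)=\{x^0,v\}$. Take
$$g(x,y)=\|x-x^0\|^2-(v-x^0)^\top y.$$
Then $I(y^0)=\{x^0\}$. Since $v-x^0$ is an outer normal of $R(x^0)$ at $y^0$, the point $y^0$ minimizes $g(x^0,\cdot)$ on $R(x^0)$. Hence it is a local minimum of $\phi_o$. But the cone in (10) is $\{0\}$ and the gradient is nonzero, so (10) fails.

The bounds follow from Theorems 7, 10, 11 and 12. □

The vertex bound determines how many strict local solutions can share one response of the follower when the leader's objective is concave in $y$.

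**Theorem 14.** *Let $S_D$ be an integer box and let $g(x^0,\cdot)$ be concave. Then $\phi_o$ has at most $C^nn!\,B(n,\kappa)$ strict local minima $y$ with $x^0\in I(y)$.*

*For all $n\ge2$ and $\kappa\ge3$ there is such a problem, with quadratic $F$, that has at least $c^nn!\,B(n,\kappa)$ strict local minima satisfying both $I(y)=\{x^0\}$ and the sufficient criterion $0\in\operatorname{int}\partial_{rad}\phi_o(y)$.*

*Proof.* On $R(x^0)$ we have $g(x^0,\cdot)\ge\phi_o$. Hence each of the minima in question is a strict local minimum of the concave function $g(x^0,\cdot)$ on $R(x^0)$, and so it is a vertex. Theorems 7 and 11 give the upper bound.

For the lower bound take the instance in part 3 of Theorem 10, with $x^0=0$. Let $y^1,\dots,y^L$ be the vertices of $R(0)$, and choose $r^\nu\in\operatorname{int}N_0(y^\nu)$. Then $(r^\nu)^\top(y-y^\nu)<0$ on $R(0)\setminus\{y^\nu\}$. Choose $\delta>0$ such that $(r^\nu)^\top(y^{\nu'}-y^\nu)<-\delta$ whenever $\nu'\ne\nu$, and put
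$$g(x,y)=\|x\|^2-\sum_{\nu=1}^L\max\{(r^\nu)^\top(y-y^\nu)+\delta,\ 0\}^2.$$
This function is concave and continuously differentiable in $y$, and $I(y^\nu)=\{0\}$.

Near $y^\nu$ only the $\nu$-th summand is nonzero. Thus $y^\nu$ is a strict local minimum of $g(0,\cdot)$ on $R(0)$, and therefore of $\phi_o$. By (3),
$$\partial_{rad}\phi_o(y^\nu)=N_0(y^\nu)-2\delta r^\nu,$$
and this set contains $0$ in its interior. □
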